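# Battling Bandits without a Coordinator

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a battling bandit, $k$ arms chosen from $n$ compete in each round, and one of them wins. Saha and Gopalan described this as a game between $k$ players. They showed that a single learner controlling all the players has a regret rate independent of $k$. We determine what happens when the players are separate, so that each chooses its own arm and learns only whether it won. For a class of choice models containing the linear-subset and multinomial logit models, the minimax regret over $T$ rounds is, up to logarithmic factors,

$$\min\Big\{T,\ \sqrt{(n+k\,n^{2/3})\,T}\Big\}.$$

Decentralization is therefore free up to $k\approx n^{1/3}$ and has a polynomial price beyond that point. Our algorithm improves polynomially on the $\sqrt{knT}$ guarantee of standard independent learners. Its players communicate by jointly perturbing their rivals' chances of winning. Our lower bound covers every protocol, including every form of implicit signalling. We also show that, for a fixed instance, the coefficient of $\ln T$ in the regret need not grow with $k$.

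## 1 INTRODUCTION

The *Battling-Bandit* problem of Saha and Gopalan [17] extends dueling bandits from pairs of arms to multisets of size $k$. Its central question is how the size of a battle affects the speed of learning. Under their choice model, the optimal regret rate does not depend on $k$.

The problem takes its name from a game in which each of $k$ players chooses one arm. However, the optimal algorithm of [17] has a coordinator, who chooses all the arms and sees every outcome. Their other two algorithms give a bandit learner only the bit that says whether its own arm won, and the resulting bounds grow linearly in $k$. The paper closes by asking what *Sparring* [1], which assigns a separate learner to each position, can do for battles.

We study the best possible performance of that architecture. The players may agree on a protocol in advance. Afterwards each sees only its own wins and losses, as with agents that submit competing proposals and are told only whether theirs was accepted. Must every player search all the arms, or can they share the work without exchanging messages? The table gives the answer for large $T$, with logarithms omitted.

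| Architecture | Regret |
|---|---|
| One coordinator | $\sqrt{nT}$, tight |
| Sparring with $k$ standard adversarial bandit learners | at most $\sqrt{knT}$ |
| $k$ separate players, best protocol (this paper) | $\sqrt{(n+kn^{2/3})T}$, tight |

The second row comes from the usual second-moment analysis of exponential weights [4], applied to rewards with mean of order $1/k$.

**Related Work**

The effect of subset size has been studied for logit and random utility models [18, 19], and for adversarial preferences [2]. These works assume one learner who observes the winner. So does *Self-Sparring* [20], which pools all observations. For duels, Sparring with suitable learners attains the optimal rate [16]. To our knowledge, its optimal dependence on $k$ was unknown. Decentralized learning with cascading click feedback is considered in [21].

The closest algorithms come from multi-player bandits, where players send bits through deliberate collisions [6], even if collisions are not directly observed [7, 12, 14]. There, one player can erase another's reward. In a battle, one player controls only about a $1/k$ fraction of another's chance of winning.

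That individuals have little influence in a noisy crowd is a familiar principle in game theory [11] and in noisy rumour spreading [5]. In our problem the informed players are not given at the start. Their number grows through exploration, and a player has to find a distinctive arm before it can signal effectively.

Dividing arms among agents is standard when explicit messages are allowed [8, 13]. We also use successive elimination [9] with a randomized sampling order [3], and exponential random shifts [15].

**Proposed Work**

The exponent $2/3$ has a simple explanation. Suppose one arm is better than all the others by $\Delta$. A player needs about $k/\Delta^2$ rounds to test one arm. If everyone tests $m$ arms, a fraction $m/n$ of the players find the good one. Together they can change the others' win rates by a relative amount $\Delta m/n$, which takes about $kn^2/(m^2\Delta^2)$ rounds to detect. Searching and listening balance at $m=n^{2/3}$. Covering all the arms also requires $m\ge n/k$.

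There are two obstacles to making this a theorem. On a general instance, many groups want to speak at once, and members of a group disagree about what they have found. For the lower bound, one must exclude a cascade in which faint signals speed up the search, which in turn strengthens the signals.

**Contributions.**

1. We give an algorithm, *Battling-Signal*, with regret $\tilde O(\sqrt{(n+kn^{2/3})T})$. It needs only a regularity constant of the choice model (Section 3.1).
2. We give a second algorithm, *Battling-Audit*, with asymptotic regret $O(\sum_a \ln T/\Delta_a)$ and no factor of $k$ (Section 3.2).
3. We prove that no protocol improves on Battling-Signal by more than logarithmic factors in the worst case (Section 4).

**Organization:** Section 2 defines the problem and states the main theorem. Section 3 presents the algorithms, whose analyses are in the Appendix. Section 4 proves the lower bound, and Section 5 lists what remains open.

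## 2 PROBLEM SETUP

There are $n\ge2$ arms with unknown utilities $\boldsymbol\theta\in[0,1]^n$, and $k\ge2$ players. In round $t$, each player $i$ chooses an arm $A_{i,t}$. Repetitions are allowed. The environment draws a winning player $I_t$, and player $i$ observes only $\mathbf 1(I_t=i)$.

A *protocol* specifies $A_{i,t}$ as a function of $i$, that player's earlier observations, its private randomness, and a random seed shared before play. It may depend on $n$, $k$ and the horizon $T$.

### 2.1 Subset Choice Models

If the chosen arms have utilities $\mathbf u=(u_1,\dots,u_k)$, then player $i$ wins with probability $P_i(\mathbf u)$.

**Definition 1 (Regular choice model).** Let $\kappa\ge1$. A continuously differentiable map $\mathbf P$ from $[0,1]^k$ to distributions on $[k]$ is *$\kappa$-regular* if permuting the utilities permutes the winning probabilities, and

$$\frac1\kappa\le -k(k-1)\frac{\partial P_i}{\partial u_j}\le\kappa\qquad\text{for all } i\ne j .$$

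The *linear-subset* model of [17],

$$P_i(\mathbf u)=\frac1k+\frac{\sum_{j\ne i}(u_i-u_j)}{k(k-1)},$$

is $1$-regular. The *multinomial logit* model, $P_i\propto e^{u_i}$, is $2e^2$-regular because $-\partial P_i/\partial u_j=P_iP_j$. The *multinomial probit* model with independent standard normal noise is $e^{O(\sqrt{\ln k})}$-regular (Appendix A).

**Lemma 2.** *In a $\kappa$-regular model the following hold.*

*(a) Raising $u_i$ by $d$ raises $kP_i$ by an amount in $[d/\kappa,\kappa d]$. Lowering $u_j$ by $d$, for $j\neq i$, raises $(k-1)kP_i$ by an amount in the same interval.*

*(b) $P_i\le2\kappa/k$.*

*(c) If $u_i\ge u_j$, then $(u_i-u_j)/\kappa\le kP_i-kP_j\le2\kappa(u_i-u_j)$.*

*Proof.* Part (a) follows from the definition and $\partial_iP_i=-\sum_{j\ne i}\partial_iP_j$. For (b), symmetry gives $P_i(\mathbf 0)=1/k$, so $P_i(\mathbf u)\le P_i(\mathbf e_i)\le(1+\kappa)/k$. For (c), $P_j(\mathbf u)$ equals $P_i$ evaluated with $u_i$ and $u_j$ exchanged. Apply (a) to both coordinates. □

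### 2.2 Measuring performance – Regret

Let $\theta^*=\max_a\theta_a$. The *gap* of arm $a$ is $\Delta_a=\theta^*-\theta_a$. The regret is

$$R_T(\boldsymbol\theta)=\mathbf E\sum_{t=1}^T\frac1k\sum_{i=1}^k\Delta_{A_{i,t}} .$$

For the linear-subset model this is twice the expected regret of [17]. Let $R_T^*$ be the infimum over protocols of $\sup_{\boldsymbol\theta}R_T(\boldsymbol\theta)$. Unless stated otherwise, constants depend only on $\kappa$, and do so polynomially.

**Theorem 3 (Minimax regret without a coordinator).** *Let $D=n+kn^{2/3}$. There are constants $c,C>0$ such that, for all $n,k,T\ge2$ and every $\kappa$-regular model,*

$$\frac{c}{\ln n}\min\{T,\sqrt{DT}\}\ \le\ R_T^*\ \le\ C\ln n\,\ln(kT)\,\min\{T,\sqrt{DT}\}.$$

For the probit model this determines $R_T^*$ up to a further factor $k^{o(1)}$.

## 3 PROPOSED ALGORITHMS

Both algorithms use a subroutine that lets a player compare arms regardless of what its rivals are doing. Given a confidence parameter $L\ge1$, put

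$$w(\gamma)=\lceil5\kappa kL/\gamma^2\rceil,\qquad\beta=5\kappa^2 .$$

An *estimate at precision $\gamma\le 1$* is $k/w(\gamma)$ times a count of wins. It is *accurate* if it lies within $\gamma$ of $k/w(\gamma)$ times the sum of the conditional probabilities of the events counted.

**Algorithm 1** Race$(\mathcal C,\gamma_0)$

For levels $\gamma=1,\frac12,\frac14,\dots$, ending with the first level $\gamma\le\gamma_0$:

1. For $|\mathcal C|\,w(\gamma)$ rounds, play an arm drawn afresh, privately and uniformly, from $\mathcal C$.
2. Let $\hat f_a$ be $k/w(\gamma)$ times the number of these rounds won with arm $a$.
3. Remove from $\mathcal C$ every $a$ with $\hat f_a<\max_{b\in\mathcal C}\hat f_b-3\kappa\gamma$.

The *deficit* of an arm is the amount by which its utility falls short of the best utility in the initial set $\mathcal C$.

**Lemma 4.** *Each estimate in Race is inaccurate with conditional probability at most $2e^{-L}$. The same holds for an estimate that counts all of a player's wins in $w(\gamma)$ rounds. If all estimates in Race are accurate, then:*

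*(a) an arm removed at level $\gamma$ has deficit greater than $\gamma$;*

*(b) an arm that survives level $\gamma$ has deficit at most $\beta\gamma$;*

*(c) an arm that enters level $\gamma$ has deficit at most $2\beta\gamma$.*

### 3.1 Battling-Signal

Set

$$G=\min\{k,\lceil n^{1/3}\rceil\},\qquad\Lambda=\ln(8G),\qquad L=\lceil\ln(11kT^2)\rceil .$$

Divide the arms into $G$ *buckets* $B_0,\dots,B_{G-1}$, each of size at most $\lceil n/G\rceil$. Divide the players into $G$ *groups*, each of size at least $k/(2G)$. Group $g$ is responsible for bucket $B_g$.

The algorithm runs in epochs with parameters $\varepsilon=1,\frac12,\frac14,\dots$. Player $i$ enters an epoch with an *anchor* arm $b_i$ of gap at most $\varepsilon$, and aims to halve that bound. Initially $b_i=1$. Within an epoch, put

$$\eta=\frac{\varepsilon}{64\kappa^2\beta\Lambda},\qquad\mu=3\kappa\beta\eta,\qquad\delta=\frac{\varepsilon}{40\kappa G},\qquad\mathcal Z=\mu\mathbb Z\cap[-5\kappa\beta\varepsilon,\,5\kappa\beta\varepsilon].$$

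Each player first selects a *champion* from its bucket. When all champions are played together, their win rates are scores on a common scale. Shared random bonuses then single out one high-scoring group. That group transmits its index by occasionally playing arm 1, which makes everyone else win slightly more often. Listeners test the indicated bucket themselves, so a garbled message costs only time.

**Algorithm 2** Battling-Signal: one epoch for player $i$ in group $g$

1. **Screen.** Run Race$(B_g\cup\{b_i,1\},\varepsilon)$. Let $\gamma_i$ be the last level that arm 1 enters, and set $q_i=\varepsilon/\gamma_i$.
2. **Select.** If some arms of $B_g$ survive, run Race on those arms with $\gamma_0=\eta$. Take any survivor as the champion $x_i$, and become *eligible*. Otherwise set $x_i=b_i$ and be ineligible.
3. **Score.** Play $x_i$ for $w(\eta)$ rounds. Set $\hat s_i=k\cdot(\text{wins})/w(\eta)-1$.
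4. **Signal.** Perform $5L$ trials. In each trial, the shared seed supplies fresh independent exponential bonuses $\xi_0,\dots,\xi_{G-1}$ of mean $2\mu$. The trial has one *slot* for every $z\in\mathcal Z$. A slot consists of $\lceil\log_2G\rceil$ pairs of blocks, each block lasting $w(\delta)$ rounds.
   - If eligible and $\hat s_i+\xi_g\ge z$, *speak*. The $r$-th binary digit of $g$ selects one block of the $r$-th pair. In each round of that block, play arm 1 with probability $q_i$. Play $x_i$ at all other times. Record the index $g$.
   - Otherwise, *listen*. Play $x_i$ throughout. Read one digit from each pair by choosing the block with more wins, breaking ties arbitrarily. Record the resulting index if it is less than $G$.
5. **Adopt.** Run Race with $\gamma_0=\varepsilon/(4\beta)$ on $b_i$, arm 1 and all buckets recorded in this epoch. Any survivor becomes the next anchor.

Every step is padded to its maximum possible length by playing the old anchor. This keeps the players synchronized.

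**Theorem 5 (Battling-Signal Regret).** *For every $\kappa$-regular model and every $\boldsymbol\theta$, Battling-Signal has regret $O(L\Lambda\sqrt{DT})$.*

**Remark 1.** The players do not need identities. Take $G=\max\{1,\min\{\lceil n^{1/3}\rceil,\lfloor k/(8L)\rfloor\}\}$, and let each player choose its group uniformly at random. By Chernoff's bound, all groups have at least $k/(2G)$ members except with probability $Ge^{-L}\le1/T$. Since $kn/G\le16Ln+kn^{2/3}$, the proof loses only a factor $O(\sqrt L)$. Thus Sparring with $k$ identical programs that share a seed attains the optimal rate.

### 3.2 Battling-Audit

Now fix the instance and let $T$ grow. Each player can guess the best arm cheaply. The expensive task is to verify the guess with high confidence, and that task can be divided.

Let $\ell=\lceil\ln T\rceil$, use $L=3\ell$ in Race, and assign every arm to one player, its *owner*. To *guess in $m$ rounds* means to play uniformly random arms for $m$ rounds and select the arm with the most wins. A block is *unusual* for a player if its frequency of wins differs from $1/k$ by more than $\ell^{-1/3}$.

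**Algorithm 3** Battling-Audit for player $i$

1. Guess an arm $b_i$ in $\lceil\sqrt\ell\rceil$ rounds.
2. During the next $\ell^2$ rounds, race $b_i$ against each other owned arm in turn, continuing each race until one arm remains. Play $b_i$ in any remaining time. Become *alarmed* unless all races finish with $b_i$ surviving.
3. Play $b_i$ for a block of $\ell^2$ rounds. Become alarmed if the block is unusual.
4. Play $n$ blocks of $\ell^2$ rounds. In block $a$, play $a$ if alarmed and $b_i$ otherwise. After all the blocks, become alarmed if any was unusual.
5. If alarmed, guess again in $\ell^2$ rounds. Play the current guess until the end.

**Theorem 6 (Battling-Audit Regret).** *For every $\kappa$-regular model and every $\boldsymbol\theta$ with a unique best arm $a^*$,*

$$\limsup_{T\to\infty}\frac{R_T(\boldsymbol\theta)}{\ln T}\le C\sum_{a\ne a^*}\frac1{\Delta_a}.$$

**Remark 2.** This is the $O(n\ln T)$ order obtained with a coordinator in [17]. Consequently, lower bounds on the coefficient of $\ln T$ cannot reveal the polynomial price of decentralization. A finite-time argument is needed.

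## 4 REGRET LOWER BOUND

As in [4], we use instances with a single better arm. Write $\mathbf P_a$ for the law of play when $\boldsymbol\theta=\Delta\mathbf e_a$, and $\mathbf P_0$ for the law when $\boldsymbol\theta=\mathbf 0$. The players may know $\Delta$ and the choice model.

**Theorem 7.** *Let $n\ge240$ and $0<\Delta\le1/(\kappa\ln n)$. For every $\kappa$-regular model and every protocol,*

$$\frac1n\sum_{a=1}^nR_T(\Delta\mathbf e_a)\ \ge\ \frac1{16}\min\Big\{\Delta T,\ \frac{kn^{2/3}}{220\,\kappa^2\Delta\ln n}\Big\}.$$

We will stop the process as soon as too many players have played $a$ often. Until then the crowd's signal is weak, so each player is hardly more likely to concentrate on $a$ than it would be under $\mathbf P_0$. This in turn makes stopping unlikely.

Let $\mathcal F_t$ be generated by all the players' random seeds and the winners of rounds $1,\dots,t$. The actions of round $t$ are $\mathcal F_{t-1}$-measurable. Fix $a$, and put

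$$X_{i,t}=\mathbf 1(A_{i,t}=a),\qquad M_{i,t}=\frac1{k-1}\sum_{j\ne i}X_{j,t}.$$

Write $\mathbf P_a(I_t=i\mid\mathcal F_{t-1})=(1+d_{i,t})/k$. By Lemma 2(a), the effects of a player's own arm and of its rivals' arms have opposite signs, and

$$|d_{i,t}|\le\kappa\Delta\max\{X_{i,t},M_{i,t}\}.\tag{1}$$

Define $V_{i,t}=\sum_{s\le t}d_{i,s}^2/(k-1)$.

For a fixed player $i$, define an auxiliary law $\tilde{\mathbf P}$ as follows. In every round, given the whole past, player $i$ wins with probability $1/k$. Otherwise the winner is drawn as under $\mathbf P_a$, conditioned on not being $i$.

Under $\tilde{\mathbf P}$, the observations of player $i$ are independent Bernoulli$(1/k)$ variables, independent of the seeds. Therefore *the actions of player $i$ have the same law under $\tilde{\mathbf P}$ as under $\mathbf P_0$*. This is where decentralization enters the proof.

**Lemma 8.** *Let $\alpha=\ln n\ge2$ and $\alpha\kappa\Delta\le1$. Let $\nu\le T$ be a stopping time with $V_{i,\nu}\le1/\alpha$ on every history. Then every $E\in\mathcal F_\nu$ satisfies*

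$$\mathbf P_a(E)\le e^2\big(\tilde{\mathbf P}(E)+1/n\big).$$

*Proof.* The density $Z_t$ of $\mathbf P_a$ with respect to $\tilde{\mathbf P}$ on $\mathcal F_t$ is a product with one factor per round. Writing $d=d_{i,t}$, the factor is $1+d$ if $i$ wins and $1-d/(k-1)$ otherwise.

We have $\alpha|d|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. So the conditional $\alpha$-th moment of this factor under $\tilde{\mathbf P}$ is at most

$$\frac1ke^{\alpha d}+\frac{k-1}ke^{-\alpha d/(k-1)}\le1+\frac{\alpha^2d^2}{k-1}.$$

Hence $Z_t^\alpha e^{-\alpha^2V_{i,t}}$ is a $\tilde{\mathbf P}$-supermartingale, and $\tilde{\mathbf E}Z_\nu^\alpha\le e^\alpha$. Hölder's inequality gives $\mathbf P_a(E)\le e\,\tilde{\mathbf P}(E)^{1-1/\alpha}$. Finally, $x^{1-1/\alpha}\le e\max\{x,1/n\}$ for $x\in[0,1]$. □

*Proof of Theorem 7.* Put $\alpha=\ln n$ and $m=(n/30)^{2/3}\ge4$. First suppose that

$$T\le T_0:=\frac{km}{22\alpha\kappa^2\Delta^2}.$$

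Set $h=T/m$ and $K=k/\sqrt m$. Call a player *attached* at round $t$ if it plays $a$ more than $h$ times in rounds $1,\dots,t$. Let $K_t$ be the number of attached players. It is nondecreasing and $\mathcal F_{t-1}$-measurable.

Let $\rho$ be the first $t\le T$ with $K_t>K$, or $T$ if there is none. Let $\sigma_i$ be the first round at which $i$ is attached, or $\infty$. Then $\nu=\min\{\sigma_i,\rho\}-1$ is a stopping time, and $E_i=\{\sigma_i\le\rho\}$ belongs to $\mathcal F_\nu$.

*The signal is weak up to time $\nu$.* We have $\sum_{t\le\nu}X_{i,t}\le h$. Let $U_t\in[0,1]$ be the part of $M_{i,t}$ contributed by unattached players. Each player plays $a$ at most $h$ times while unattached, so $\sum_tU_t\le h$. For $t\le\nu$,

$$M_{i,t}^2\le\Big(\frac K{k-1}+U_t\Big)^2\le\frac8m+2U_t .$$

By (1), on every history,

$$V_{i,\nu}\le\frac{\kappa^2\Delta^2}{k-1}\Big(h+\frac{8T}m+2h\Big)\le\frac{22\kappa^2\Delta^2T}{km}\le\frac1\alpha .$$

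*Few players become attached.* Let $\pi_{i,a}$ be the $\mathbf P_0$-probability that $i$ plays $a$ more than $h$ times. Lemma 8 gives $\mathbf P_a(E_i)\le e^2(\pi_{i,a}+1/n)$. A player can play at most $m$ arms more than $h$ times each, so $\sum_a\pi_{i,a}\le m$.

Now $K_\rho=\sum_i\mathbf 1(E_i)$, and $K_T>K$ implies $K_\rho>K$. By Markov's inequality,

$$\frac1n\sum_a\mathbf P_a(K_T>K)\le\frac{e^2k(m+1)}{nK}\le\frac{2e^2m^{3/2}}n<\frac12 .$$

*The regret is large.* If $K_T\le K$, the total number of plays of $a$ is at most

$$KT+kh=kT(m^{-1/2}+m^{-1})\le\tfrac34kT.$$

The regret averaged over $a$ is therefore at least $\Delta T/8$.

If $T>T_0$, apply this argument to the first $\lfloor T_0\rfloor$ rounds. The hypotheses give $T_0\ge km\alpha/22\ge1$, so $\lfloor T_0\rfloor\ge T_0/2$. The theorem follows because $22\cdot30^{2/3}<220$. □

**Remark 3.** The multiplicative form of Lemma 8 is essential. A Kullback–Leibler bound would allow each player an additive probability of attachment roughly proportional to the information it has received. That would permit the cascade we need to exclude.

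The term $n$ in $D$, and the case of small $n$, follow from standard arguments.

**Lemma 9.** $R_T^*\ge\frac1{24\kappa}\min\{T,\sqrt{\max\{n,k\}\,T}\}$.

*Proof.* Take $\Delta=\frac1{6\kappa}\min\{1,\sqrt{\max\{n,k\}/T}\}$. Let $F_a$ be the fraction of all plays that use arm $a$. Since $\sum_aF_a=1$ and $n\ge2$, it suffices to show that $\mathbf E_aF_a-\mathbf E_0F_a$ is at most $1/4$ on average over $a$. We bound relative entropies by $\chi^2$-divergences.

Suppose $k\ge n$. For each player,

$$\mathrm{KL}(\mathbf P_a\|\tilde{\mathbf P})\le\mathbf E_aV_{i,T}\le2\kappa^2\Delta^2T/k.$$

By Pinsker's inequality, the laws of that player's actions under $\mathbf P_a$ and $\mathbf P_0$ are within $1/6$ in total variation.

Suppose $n>k$. By (1), round $t$ contributes at most

$$\frac2k\,\mathbf E_0\sum_id_{i,t}^2\le\frac{4\kappa^2\Delta^2}k\,\mathbf E_0\sum_iX_{i,t}$$

to $\mathrm{KL}(\mathbf P_0\|\mathbf P_a)$. The average divergence over $a$ is thus at most $4\kappa^2\Delta^2T/n\le1/9$. By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/4$. □

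*Proof of Theorem 3.* The upper bound follows from Theorem 5 and $R_T\le T$. For $n<240$, the lower bound follows from Lemma 9. For larger $n$, combine Lemma 9 with Theorem 7 at

$$\Delta=\frac1\kappa\min\Big\{\frac1{\ln n},\sqrt{\frac{kn^{2/3}}{220\,T\ln n}}\Big\}.\qquad\square$$

**Remark 4.** If the winner's index were announced to everyone, each player could run a copy of the coordinator's algorithm. Theorem 3 therefore measures the value of that announcement. For $T\ge D$, it reduces regret by a factor $\sqrt{1+k/n^{1/3}}$, up to logarithms.

## 5 CONCLUSION AND FUTURE WORK

Players who see only their own wins can still share the work of exploration. Under the best protocol, each bears the cost of searching about $n/k+n^{2/3}$ arms. This determines the dependence of minimax regret on battle size for the linear-subset and logit models, up to logarithms.

Three questions remain. The logarithmic factors in Theorem 3 do not match. Battling-Signal uses a shared seed, and we do not know whether this is necessary. Finally, our lower bound applies to the whole pairwise-subset class of [17], which contains the linear-subset model, but our algorithms rely on fixed utilities. The optimal decentralized rate under intransitive or adversarial preferences is open.

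## APPENDIX

### A Regularity of the probit model

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then

$$-\partial_jP_i=\int\phi(x-u_i)\phi(x-u_j)\prod_{l\ne i,j}\Phi(x-u_l)\,dx.$$

Choose $b$ with $\Phi(b)=1-1/k$. Then $0\le b\le\sqrt{2\ln k}$ and $\phi(b)\ge1/(2k)$. Restricting the integral to $[b+1,b+2]$ bounds it below by $\phi(b+2)^2/4\ge e^{-4b-4}/(16k^2)$.

For the upper bound, use $\phi(x-u)\le e^{|x|}\phi(x)$, $\phi(x)\le e^{|x|}(1-\Phi(x))$ and $\Phi(x-u)\le\Phi(x)$. The integral is at most $\mathbf E[e^{3|Z|}(1-\Phi(Z))]/(k-1)$, where $Z$ is the maximum of $k-1$ standard normals. We have $\mathbf E(1-\Phi(Z))^2\le2/k^2$, and Gaussian concentration gives $\mathbf Ee^{6|Z|}\le e^{O(\sqrt{\ln k})}$. Cauchy–Schwarz completes the proof. □

### B Proof of Lemma 4

Freedman's inequality [10] states the following. If martingale differences are bounded by 1 in absolute value and their conditional variances sum to at most $v$, then their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2x/3))$.

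Consider one level of Race, and write $w=w(\gamma)$. In each round, condition on the past and on the rivals' current arms, but not on the player's own fresh draw. Let $p_t(a)$ be its chance of winning if it plays $a$. It then wins with $a$ with conditional probability $p_t(a)/|\mathcal C|$.

By Lemma 2(b), these probabilities sum over the level to at most $2\kappa w/k$. The same bound holds when all wins in $w$ rounds are counted. Taking $v=2\kappa w/k$ and $x=\gamma w/k$ gives failure probability at most $2\exp(-\gamma^2w/(5\kappa k))\le2e^{-L}$.

An accurate $\hat f_a$ is within $\gamma$ of $f_a$, the average of $kp_t(a)$ over the level. By Lemma 2(a), whenever $\theta_b\ge\theta_a$,

$$(\theta_b-\theta_a)/\kappa\le f_b-f_a\le\kappa(\theta_b-\theta_a).$$

If $a$ has deficit at most $\gamma$, then $\hat f_b-\hat f_a\le(\kappa+2)\gamma\le3\kappa\gamma$ for every $b$. This proves (a), and shows that a best arm of the initial set is never removed. Comparing a survivor with that arm bounds its deficit by $\kappa(3\kappa+2)\gamma\le\beta\gamma$, which is (b). Part (c) follows from (b) at the previous level, and is trivial at level 1. □

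### C Proof of Theorem 5

**Length of an epoch.** We have $\varepsilon/\eta=O(\Lambda)$ and $|\mathcal Z|=O(\Lambda)$. There are $O(L\Lambda)$ slots, and a player records at most one bucket per slot. The steps therefore have the following maximum lengths.

| Steps | Rounds |
|---|---|
| 1–3 | $O\big(L\Lambda^2kn/(G\varepsilon^2)\big)$ |
| 4 | $O\big(L^2\Lambda^2kG^2/\varepsilon^2\big)$ |
| 5 | $O\big(L^2\Lambda kn/(G\varepsilon^2)\big)$ |

Since $kn/G\le D$ and $kG^2\le4D$, we can pad every epoch to exactly $H/\varepsilon^2$ rounds, for an integer $H=O(L^2\Lambda^2D)$.

If $T\le H$, the regret is at most $T\le\sqrt{HT}$. Assume $T>H$, and for the analysis let the epoch containing round $T$ finish. The preceding epoch lasted at most $T$ rounds. So the extended run lasts at most $5T$ rounds, and its last parameter satisfies

$$1/\varepsilon_{\rm last}\le2\sqrt{T/H}.\tag{2}$$

**The good event.** For each group with an eligible member, let $y_g$ be the largest $\hat s_i$ among its eligible members. Call a trial *clear* if both of the following hold:

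- every bonus is at most $2\mu\Lambda$;
- the largest value of $y_g+\xi_g$ exceeds all the others by at least $2\mu$.

The second condition is vacuous if fewer than two groups have eligible members.

Condition on Steps 1–3, and let $r_g=\max_{g'\ne g}(y_{g'}+\xi_{g'})-y_g$. This is independent of $\xi_g$, so the exponential tail gives

$$\mathbf P(\xi_g\ge r_g+2\mu)\ge e^{-1}\,\mathbf P(\xi_g\ge r_g).$$

As $g$ varies, the events on the left are disjoint and those on the right cover the sample space. Also, some bonus exceeds $2\mu\Lambda$ with probability at most $Ge^{-\Lambda}=1/8$. Each trial is thus clear with probability at least $e^{-1}-1/8>1/5$, independently of the others. An epoch has no clear trial with probability at most $e^{-L}$.

Treat a listener's count in each block as an estimate at precision $\delta$. For these estimates condition only on the past, so that the speakers' fresh draws are averaged out.

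Each player forms at most $5T$ estimates, and there are at most $T$ epochs. With probability at least $1-11kTe^{-L}\ge1-1/T$, all estimates are accurate and every epoch has a clear trial. We work on this event and show by induction that every anchor has gap at most $\varepsilon$ at the start of its epoch. This is trivial for $\varepsilon=1$.

**Steps 1 and 2.** The set screened in Step 1 contains the anchor. By Lemma 4, every arm in it with gap at most $\varepsilon$ survives, and every survivor has gap at most $(\beta+1)\varepsilon$. Hence every champion has gap at most $2\beta\varepsilon$.

Call a bucket *good* if it contains an arm of gap at most $\varepsilon$. All members of its group are eligible. Their champions are within $\beta\eta$ of the bucket's best utility.

Lemma 4(c) gives $\Delta_1\le2\beta\gamma_i+\varepsilon\le3\beta\gamma_i$. By Lemma 4(a), either $\gamma_i=\varepsilon$ or $\Delta_1>\gamma_i$. Therefore

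$$\min\{\Delta_1,\varepsilon\}\le q_i\Delta_1\le3\beta\varepsilon.\tag{3}$$

**Step 3.** Put $u_i=\theta_{x_i}$ and $s_i=kP_i(\mathbf u)-1$, so that $|\hat s_i-s_i|\le\eta$. The $s_i$ sum to zero, so Lemma 2(c) gives $|s_i|\le4\kappa\beta\varepsilon$. For two members of a group with a good bucket, it also gives

$$|\hat s_i-\hat s_j|\le2\kappa\beta\eta+2\eta\le\mu.\tag{4}$$

**Step 4: one good group speaks alone.** Take a clear trial, and let $g$ maximize $y_g+\xi_g$. Let $i$ be an eligible member attaining $y_g$. Let $j$ belong to a group whose bucket contains a best arm. The bound on the bonuses gives $\hat s_i\ge\hat s_j-2\mu\Lambda$. By Lemma 2(c),

$$\Delta_{x_i}\le\beta\eta+\kappa(2\mu\Lambda+2\eta).$$

This is less than $\varepsilon$, so $B_g$ is good. Every champion in group $g$ therefore has gap at most

$$2\beta\eta+\kappa(2\mu\Lambda+2\eta)\le8\kappa^2\beta\Lambda\eta=\varepsilon/8.\tag{5}$$

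Let $z$ be the multiple of $\mu$ in the interval $(y_g+\xi_g-2\mu,\ y_g+\xi_g-\mu]$. Then

$$|z|\le4\kappa\beta\varepsilon+\eta+2\mu\Lambda+2\mu\le5\kappa\beta\varepsilon,$$

so $z\in\mathcal Z$. In the slot for $z$, every member of $g$ speaks, by (4). Nobody else speaks, because the trial is clear.

**Step 4: the group is heard.** Suppose $\Delta_1>\varepsilon/4$. By (5), each speaker $j$ has $u_j-\theta_1\ge\Delta_1/2$. By (3), it follows that $q_j(u_j-\theta_1)\ge\varepsilon/8$.

Apply Lemma 2(a) to the speakers' switches to arm 1, one at a time, and take expectations. For every listener, $k$ times its probability of winning is larger in the selected block than in the other block by at least

$$\frac1{\kappa(k-1)}\cdot\frac k{2G}\cdot\frac\varepsilon8\ \ge\ \frac\varepsilon{16\kappa G}\ >\ 2\delta.$$

Every listener thus reads every digit correctly, and all players record $g$.

**Step 5.** Each player's set now contains an arm of gap at most $\varepsilon/4$. If $\Delta_1\le\varepsilon/4$, arm 1 is such an arm. Otherwise there is one in $B_g$. By Lemma 4(b), the next anchor has gap at most $\varepsilon/4+\varepsilon/4=\varepsilon/2$. This completes the induction.

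**Regret.** In each round, charge a player its conditional expected gap given the past. This does not change the expected regret.

At level $\gamma$ of Step 1 or Step 5, every arm played has gap at most $2\beta\gamma+\varepsilon$. The levels decrease geometrically and end at order $\varepsilon$. A race on a set $\mathcal C$ in these steps therefore costs at most

$$\sum_\gamma|\mathcal C|\,w(\gamma)(2\beta\gamma+\varepsilon)=O(|\mathcal C|kL/\varepsilon)=O(H/\varepsilon).$$

In all other rounds, the player uses arms of gap at most $2\beta\varepsilon$, apart from the plays of arm 1 while speaking. By (3), those add at most $3\beta\varepsilon$ per round.

An epoch thus costs each player $O(H/\varepsilon)$. Summing over epochs and using (2) gives $O(\sqrt{HT})$. The complement of the good event adds at most 1. Averaging over the players proves the theorem. □

### D Proof of Theorem 6

Here the constant $c'$ and the $o(\cdot)$ terms may depend on the instance, and $T$ is large.

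Consider a guess in $m$ rounds. Whatever the rivals play, the sum of the conditional probabilities of winning with $a^*$ exceeds the sum for any other arm $a$ by at least $m\Delta_a/(\kappa kn)$. By Azuma's inequality, the guess is wrong with probability at most $2ne^{-c'm}$.

By this bound, Lemma 4 and Hoeffding's inequality, the following hold except with probability $o(1/T)$:

- all estimates in Step 2 are accurate;
- all frequencies in Steps 3 and 4 are within $\ell^{-1/3}$ of their winning probabilities;
- all guesses in Step 5 are correct.

Work on this event. There are only finitely many profiles of arms. So, for large $T$, a block is unusual for a player exactly when that player's winning probability differs from $1/k$.

Suppose all the initial guesses equal $a^*$. By Lemma 4, the race against $a$ ends in favour of $a^*$ after $O(k\ell/\Delta_a^2)$ rounds. It adds $O(\ell/\Delta_a)$ to the regret, which is averaged over $k$ players. All races finish within $\ell^2$ rounds. In Steps 3 and 4 everyone plays $a^*$, so nobody becomes alarmed and there is no further regret.

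Suppose instead that some initial guess is wrong. If the guessed utilities are not all equal, some player becomes alarmed in Step 3, by Lemma 2(c). If they are all equal, they are all suboptimal, and the owner of $a^*$ becomes alarmed in Step 2.

In either case somebody is alarmed when Step 4 begins. By Lemma 2(a), each unalarmed player then has a strictly smaller winning probability in block $a^*$ than in any other block. At least one block is therefore unusual for it. All players guess again in Step 5, and all are correct. This case costs $O(n\ell^2)$ and has probability at most $2kne^{-c'\sqrt\ell}$, so it contributes $o(1)$.

Step 1 costs $O(\sqrt\ell)$. Altogether,

$$R_T(\boldsymbol\theta)\le C\sum_{a\ne a^*}\frac{\ell}{\Delta_a}+o(\ell).\qquad\square$$
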